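# The Reach of Hidden Convexity for Flow Control in Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandi and Loke (2018) give a quasi-convex reformulation of transient flow control in proper, simple Pipeline Queues under exponential disutility. They leave open whether the method extends to other disutilities or other dynamics. We answer both questions for policies that split jobs in preset proportions, keeping their convention for fractional jobs. At each risk level the problem is convex if the time-expanded network has perfect recall and the second derivative of the disutility is a two-sided Laplace transform of a positive measure. Both conditions are sharp. Copies of any graph without perfect recall give NP-hard instances for suitable transition laws. So does any other continuous disutility of at most exponential growth, on suitable networks with perfect recall. For the original model, with horizon $T$, maximum delay $M$ and boundedly many targets per queue and period, we obtain an exact convex reformulation with $O(MT^2)$ constraints per edge. This is a factor $T$ below the earlier bound. It also retains a dependence whose omission can invalidate the earlier tail guarantee.

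*Key words*: Optimal control, Queueing networks, Delay constraints, Convex optimization, Perfect recall, Computational complexity

## 1. Introduction

Queueing theory has long been better at evaluating a system than at choosing how to run it. Optimal control of general queueing networks is provably intractable (Papadimitriou and Tsitsiklis 1999). The usual remedies, Brownian and fluid models (Harrison 1988, Dai 1995), describe limiting regimes. A hospital planning its next few hours needs a model that starts from the present state and controls the probability of long delays.

### 1.1. Pipeline Queues

Bandi and Loke (2018), henceforth BL, propose such a model. A Pipeline Queue, or P-Queue, has servers $\mathcal S$, queues $\mathcal Q$ and edges $\mathcal E$. Its state $x_v^{t,s}$ counts the jobs at node $v$ that have present delay $s\le M$ at time $t\le T$. The controller fixes the numbers of jobs *pushed* from queues into servers, and the proportions of jobs rerouted out of servers. Service completions are binomial.

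Each capacity, delay or push target is an affine function $Y$ of the state and the pushes that should be nonpositive. It is imposed as

$$k\log\mathbb E\exp(Y/k\theta)\le0, \tag{1}$$

which gives $\mathbb P(Y\ge x)\le e^{-x/k\theta}$. The risk level $k$ is then minimized.

The main result of BL, their Theorem 2, assumes that no queue feeds another (*proper*), that no job drops out of a queue (*simple*), and that the initial state is known. It states that for fixed $k$ the constraints have a quasi-convex reformulation. Their Theorem 3 bounds its size by $O(|\mathcal S||\mathcal Q|MT^3)$. Their Corollary 1 gives convexity when each server feeds at most one queue.

### 1.2. Two Open Questions

In their §6, BL leave two questions open.

**(Q1)** Does the technique work for more general dynamics?

**(Q2)** Does it work for disutilities other than the exponential?

We group the related literature by approach.

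**Pipeline Models.** Jaillet et al. (2022) introduced pipeline invariance and obtained an exact conic reformulation for workforce planning. Writing proportions as ratios and then taking perspectives is their idea, and our positive result builds on it. Zhou et al. (2022) apply the framework to appointment scheduling with re-entries. Wang et al. (2025) obtain a convex reformulation for assigning waiting jobs to supply nodes in chosen proportions. These papers treat particular networks. Our comparisons with BL refer to their original manuscript; we have not had access to its revision with Wang and Zhu.

**Population Control.** Fu and Dubey (2026) treat chance constraints on a finite population of Markov agents. They allow density feedback, which we do not, and solve a nonconvex moment approximation by local methods.

**Games and Laplace Transforms.** In extensive-form games, perfect recall permits a linear description of strategies, and its absence leads to NP-hardness (Koller and Megiddo 1992, von Stengel 1996). Hoda et al. (2010) use perspective functions on this description. Mixtures of exponentials appear in utility theory as mixed risk aversion (Caballé and Pomansky 1996). Their characterization by positive definiteness is classical (Widder 1941, Berg et al. 1984).

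### 1.3. Our Approach: One Recursion per Target

BL expand each term of a target separately. We evaluate the whole target in one backward pass, which retains the dependence between its terms and saves a factor $T$. We then recognize the ratio variables of pipeline models as the realization weights of game theory, and this identifies the dynamics for which the pass is convex. Convexity holds for exponents of either sign, so it passes to mixtures of exponentials.

### 1.4. Contributions and Structure of Paper

1. ***Modeling Power.*** With BL's convention for fractional jobs, the control problem at each risk level is convex on every network with perfect recall, for every disutility whose second derivative is a positive mixture of exponentials (Theorem 1). Random routing, abandonment, forks, correlated arrivals and random initial states are allowed whenever perfect recall holds.
2. ***Tractability.*** Every proper, simple P-Queue has an exact convex reformulation with $O(J|\mathcal E|MT^2)$ constraints, where $J$ bounds the delay targets per queue and period (Theorem 2).
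3. ***Sharpness.*** Every graph without perfect recall generates NP-hard instances for suitable transition laws (Theorem 3). So does every continuous disutility of at most exponential growth outside our class (Theorem 4). Both results hold with a constant feasibility tolerance.

We set up the model in §2 and prove the positive results in §3. Section 4 gives extensions and §5 proves the converses. We discuss limitations in §6 and conclude in §7.

**Notation.** We write $x^\pm=\max\{\pm x,0\}$, and $\mathbf 1$ for a vector of ones. All paths are directed.

## 2. Pipeline Networks: Models and Formulations

### 2.1. Our Model

A *cohort* is a group of jobs that the controller treats alike, such as those counted by $x_v^{t,s}$. A *branch* is one action available to a cohort.

**Definition 1.** A *pipeline graph* is a finite acyclic digraph of cohorts and branches such that:

a) the children of a cohort $c$ form a nonempty set $E(c)$ of branches, and each branch has exactly one parent;

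b) the children of a branch $e$ form a possibly empty set $C(e)$ of cohorts;

c) exactly one cohort, the root $o$, has no parent, and it has one branch.

A *pipeline network* also gives each branch an *offspring vector* $N_e\ge0$, indexed by $C(e)$, for which $\psi_e(w)=\log\mathbb E e^{\langle w,N_e\rangle}$ is finite everywhere.

The vector $N_e$ describes what becomes of one job sent along $e$. For a job that remains in service with probability $d$ and completes otherwise, $\psi_e(w)=\log(de^{w_1}+(1-d)e^{w_2})$. The offspring vector of the root's branch holds the initial state and all arrivals, with an arbitrary joint law. Each $\psi_e$ is smooth, convex and nondecreasing, and $\psi_e(0)=0$.

A cohort with at least two branches is a *decision cohort*, and its branches are *decision branches*.

**Definition 2.** A pipeline graph has *perfect recall* if, for each decision cohort, all paths from $o$ to it contain the same decision branches.

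Thus streams that differ only by chance may merge anywhere. Arbitrary streams may merge once no decision lies ahead.

### 2.2. Dynamics

A *policy* $\alpha$ specifies a probability vector $(\alpha_e)_{e\in E(c)}$ for every cohort. Cohorts are processed in topological order, starting from mass $X_o=1$. A cohort of mass $X_c$ gives mass $U_e=\alpha_eX_c$ to branch $e$. The branch sends a random vector $O_e$ to its children, with

$$\mathbb E\big[e^{\langle w,O_e\rangle}\mid\text{past}\big]=e^{U_e\psi_e(w)}. \tag{2}$$

The mass of a cohort is the total it receives.

Equation (2) defines a probability law if $U_e$ is an integer or if $N_e$ is infinitely divisible, for example deterministic or Poisson. We call a policy *regular* if one of these holds almost surely at every branch.

A *metric* is a quantity $Y=\sum_ea_eU_e+\ell$, with deterministic real $a_e$ and $\ell$. For $\lambda\in\mathbb R$, define backwards

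$$V_e=\lambda a_e+\psi_e\big((W_c)_{c\in C(e)}\big),\qquad W_c=\sum_{e\in E(c)}\alpha_eV_e,\qquad H(\lambda)=W_o+\lambda\ell. \tag{3}$$

By induction, $H$ is smooth and convex in $\lambda$, with $H(0)=0$.

BL apply the binomial moment generating function to fractional numbers of trials. We keep this convention: for every policy, $\log\mathbb Ee^{\lambda Y}$ is read as $H(\lambda)$. The next result says what the convention means for actual jobs.

### 2.3. Relation to Integer Dynamics

Suppose all offspring vectors are integer valued. The *integer implementation* of $\alpha$ uses systematic sampling (Madow 1949). At a cohort with $X$ jobs and branches $1,\dots,n$, draw a fresh uniform $\omega\in[0,1)$. Set $S_i=\lfloor X(\alpha_1+\dots+\alpha_i)+\omega\rfloor$ and give $S_i-S_{i-1}$ jobs to branch $i$.

**Proposition 1.**

*i. Under a regular policy, $\log\mathbb Ee^{\lambda Y}=H(\lambda)$.*

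*ii. Suppose that all $N_e$ are integer valued, and that $\langle\mathbf 1,N_e\rangle\le1$ except at the root. Suppose also that $|\sum a_e|\le A$ along every path. Then the integer implementation of any policy satisfies*

$$H(\lambda)\le\log\mathbb Ee^{\lambda Y}\le H(\lambda)+R\lambda^2,\qquad R=\frac{A^2}{2}\sum_c(|E(c)|-1)^2.$$

*Proof of Proposition 1.* Track the quantity

$$G=\lambda\ell+\lambda\sum_{e\text{ processed}}a_eU_e+\sum_{c\text{ unprocessed}}W_c\cdot(\text{mass received so far by }c).$$

It starts at $H(\lambda)$ and ends at $\lambda Y$. Consider the step that processes $c$. Given the past and the split, (2) shows that the exponential of the increment of $G$ has mean $e^{\Delta_c}$, where

$$\Delta_c=\sum_{e\in E(c)}V_eU_e-W_cX_c .$$

Under proportional splitting $\Delta_c=0$, which proves (i).

For (ii), backward induction shows that away from the root, $V_e$ lies between the least and greatest values of $\lambda\sum a_{e'}$ over paths starting at $e$. Hence $|V_e|\le|\lambda|A$. Summation by parts gives

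$$\Delta_c=\sum_{i<n}(V_i-V_{i+1})\big(S_i-X_c(\alpha_1+\dots+\alpha_i)\big).$$

Given the past, this has mean zero and lies in an interval of length $2|\lambda|A(n-1)$. Jensen's inequality and Hoeffding's (1963) lemma place the conditional mean of $e^{\Delta_c}$ between $1$ and $\exp(\lambda^2A^2(n-1)^2/2)$. Successive conditioning over the cohorts gives (ii). □

The constant $R$ depends on neither the arrivals nor the initial population. Tightening a target by $R/k\theta$ therefore secures (1) for the integer system at any volume. Proposition 1 does not need perfect recall.

## 3. General Control Problem and Tractable Formulations

### Illustration: Dependence Between Delays

The proof of BL's Lemma 6 factorizes the expectation over the times at which jobs enter a queue. These counts are dependent, and the factorization can be unsafe.

Let a server start with $n$ jobs. Each completes at time 1 or time 2 with equal probability, and joins a queue from which nothing is pushed. Consider $Y=x^{2,1}-x^{2,0}-g$ in that queue. Its coefficients have mixed signs, as in any mean waiting time target. Since $x^{2,1}+x^{2,0}=n$,

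$$\log\mathbb Ee^{\lambda Y}=n\log\cosh\lambda-\lambda g .$$

Factorizing gives the smaller value $2n\log\cosh(\lambda/2)-\lambda g$. Take $e^\lambda=3$ and choose $g$ to make the factorized value zero. The resulting certificate is

$$\mathbb P(Y\ge n-g)\le e^{-\lambda(n-g)}=(4/9)^n,$$

whereas the true probability is $(1/2)^n$. Recursion (3) avoids this error.

### 3.1. Moving From Policies to Plans

Call a cohort *active* if it is the root, is a decision cohort, or has a path to one. Call it *passive* otherwise. For passive $c$, the value $W_c$ does not depend on the policy. Let $C^*(e)$ denote the active children of $e$.

**Proposition 2.** *Under perfect recall, the product $b_c$ of the proportions along a path from $o$ to an active cohort $c$ does not depend on the path. Put $b_e=b_c\alpha_e$ for $e\in E(c)$. As $\alpha$ ranges over all policies, $b$ ranges over the polytope*

$$b\ge0,\qquad b_o=1,\qquad\sum_{e\in E(c)}b_e=b_c\ \ (c\text{ active}),\qquad b_c=b_e\ \ (c\in C^*(e)). \tag{4}$$

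*Proof of Proposition 2.* Extend two paths to $c\ne o$ by the same path from $c$ to a decision cohort. The extended paths contain the same decision branches, so by acyclicity the original paths do too. All other branches have proportion 1. This gives path independence, and hence (4).

Conversely, given $b$ in (4), set $\alpha_e=b_e/b_c$ when $b_c>0$, and choose the proportions arbitrarily otherwise. In both cases $b_e=b_c\alpha_e$. Forward induction shows that $\alpha$ has weights $b$. □

A *plan* is a pair $z=(b,p)$ in a given polyhedron. Here $b$ satisfies (4), and $p$ collects other deterministic decisions, such as pushes and capacities. The term $\ell$ of a metric may be any affine function of $z$.

**Definition 3.** The class $\mathcal L$ consists of the $C^2$ functions $\varphi$ such that $\varphi''(x)=\int e^{\lambda x}\mu(d\lambda)$ for all real $x$, for some measure $\mu\ge0$ on $\mathbb R$. Equivalently,

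$$\varphi(x)=\varphi(0)+\varphi'(0)x+\int\frac{e^{\lambda x}-1-\lambda x}{\lambda^2}\,\mu(d\lambda), \tag{5}$$

where $\mu$ has finite exponential moments of all orders. Integrands are extended to $\lambda=0$ by continuity.

The class contains $e^x$, $e^x+cx$, $x+x^2$, $\cosh x$ and $e^{x^2}$. For $\varphi\in\mathcal L$, define the expected disutility of a metric by

$$\Phi[Y]=\varphi(0)+\varphi'(0)H'(0)+\int\frac{e^{H(\lambda)}-1-\lambda H'(0)}{\lambda^2}\,\mu(d\lambda). \tag{6}$$

The integrand is nonnegative because $H$ is convex in $\lambda$, so $\Phi[Y]\in(-\infty,\infty]$. For regular policies, Proposition 1 and Tonelli's theorem give $\Phi[Y]=\mathbb E\varphi(Y)$. The control problem is

$$\inf_{k>0,\ z}\ k\qquad\text{s.t.}\qquad\Phi[Y_j/k\theta_j]\le\varphi(0)\quad\text{for all }j. \tag{7}$$

For $\varphi=\exp$, these are the constraints (1).

### 3.2. Convexity of Problem (7)

**Theorem 1.** *Let a pipeline network have perfect recall, and let $Y$ be a metric.*

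*i. For each real $\lambda$, $H(\lambda)$ is a convex function of the plan. The inequality $H(\lambda)\le h$ has an exact reformulation with one auxiliary variable and one convex constraint per active cohort, and one further linear constraint.*

*ii. If the offspring vectors have finite support, this reformulation can be written with linear constraints and at most one three-dimensional exponential cone per support point of each branch.*

*iii. For every $\varphi\in\mathcal L$, $\Phi[Y]$ is a convex function of the plan. For fixed $k$, the feasible set of (7) is convex. It grows with $k$, so bisection on $k$ applies.*

### 3.3. Proof of Theorem 1

The proof rests on two lemmas. The first rewrites (3) in terms of $b$, and the second relaxes its equalities.

Fix $\lambda$. Let $f_e$ be $\psi_e$ with the coordinates of passive children frozen at their values $W_c$. Its closed perspective is

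$$\Psi_e(\beta,\xi)=\beta f_e(\xi/\beta)\quad(\beta>0),\qquad\Psi_e(0,\xi)=\lim_{\beta\downarrow0}\beta f_e(\xi/\beta).$$

This function is jointly convex on $\beta\ge0$ (Rockafellar 1970, Corollary 8.5.2). It is nondecreasing in $\xi$, and $\Psi_e(0,0)=0$.

**Lemma 1.** *For any policy with weights $b$, the numbers $\bar\xi_c=b_cW_c$ satisfy*

$$\bar\xi_c=\sum_{e\in E(c)}\Big[\lambda a_eb_e+\Psi_e\big(b_e,\bar\xi_{C^*(e)}\big)\Big]\qquad(c\text{ active}). \tag{8}$$

*Each $\bar\xi_c$ is a convex function of $b$ alone.*

*Proof of Lemma 1.* We have $b_cW_c=\sum_eb_eV_e$. By (4), every $c'\in C^*(e)$ has $\bar\xi_{c'}=b_eW_{c'}$. If $b_e>0$, substituting $W_{c'}=\bar\xi_{c'}/b_e$ in (3) shows that $b_eV_e$ equals the bracket in (8). If $b_e=0$, both vanish.

Now argue backwards through the active cohorts. Each bracket is jointly convex in its arguments and nondecreasing in the $\bar\xi_{c'}$. These are convex functions of $b$ by the induction hypothesis, so $\bar\xi_c$ is one too. □

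**Lemma 2.** *$H(\lambda)\le h$ holds if and only if some $\xi$ satisfies*

$$\begin{aligned}&\xi_c\ge\sum_{e\in E(c)}\Big[\lambda a_eb_e+\Psi_e\big(b_e,\xi_{C^*(e)}\big)\Big]\qquad(c\text{ active}),\\&\xi_o+\lambda\ell(z)\le h.\end{aligned} \tag{9}$$

*Proof of Lemma 2.* We have $H(\lambda)=\bar\xi_o+\lambda\ell(z)$. If this is at most $h$, take $\xi=\bar\xi$. Conversely, monotonicity of $\Psi_e$ and backward induction show that every solution of (9) has $\xi\ge\bar\xi$. □

These lemmas prove (i).

For (ii), let $N_e$ take the values $n_i$ with probabilities $\rho_i>0$, and put

$$L_i=\sum_{c\in C^*(e)}n_{i,c}\,\xi_c+b_e\sum_{c\in C(e)\setminus C^*(e)}n_{i,c}W_c .$$

Then $\Psi_e\le\eta$ holds exactly when some $y$ satisfies

$$\sum_i\rho_iy_i\le b_e,\qquad b_e\exp\big((L_i-\eta)/b_e\big)\le y_i\quad\text{for all }i.$$

At $b_e=0$ the closed cone requires $L_i\le\eta$ and $y_i\ge0$, which agrees with $\Psi_e(0,\xi)=\max_iL_i$. For two support points, this is the decomposition that BL quote from Jaillet et al.

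For (iii), the ratio $H(\lambda)/\lambda$ is convex in $z$ when $\lambda>0$ and concave when $\lambda<0$. Its limit $H'(0)$ is therefore affine in $z$. Hence the integrand of (6) is convex in $z$ for $\lambda\ne0$, and also for $\lambda=0$ by passage to the limit. Integration against $\mu\ge0$ preserves convexity.

Finally, replacing $Y$ by $\tau Y$ replaces $H(\lambda)$ by $H(\tau\lambda)$. So $\tau\mapsto\Phi[\tau Y]$ is convex, with value $\varphi(0)$ at zero. If it is at most $\varphi(0)$ at some $\tau>0$, the same holds throughout $[0,\tau]$. This proves monotonicity in $k$. □

**Remark 1.** If $\mu$ consists of finitely many nonzero atoms, one copy of (9) per atom gives a finite formulation of each constraint in (7). For general $\mu$ we claim convexity, but no bound on the cost of evaluating (6). Under Proposition 1(ii), replacing $H(\lambda)$ by $H(\lambda)+R\lambda^2$ in (6) gives a convex upper bound on $\mathbb E\varphi(Y)$ in the integer system.

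### 3.4. Tractability of the P-Queue Model

**Theorem 2.** *Consider a proper, simple P-Queue with known initial state, arrivals with finite moment generating function, and at most $J\ge1$ delay targets per queue and period. For fixed $k$, the constraints of BL's model (16), read as in §2.2, have an exact convex reformulation. It consists of $O(J|\mathcal E|MT^2)$ linear and exponential cone constraints, together with $O(J(|\mathcal S|+|\mathcal Q|)T)$ convex constraints containing the log moment generating function of the arrivals.*

*Proof of Theorem 2.* Let $\bar\kappa>0$ bound the server capacities. The capacity targets imply that the total push into a server in any period is at most $\bar\kappa$. Build a pipeline network as follows.

1. Each queue $q$ and time $t\ge1$ has an *entry cohort* $(q,t)$ with one childless branch.
2. Each server state $(v,t,s)$ is a cohort. It has one branch per rerouting edge, leading to the corresponding entry cohort at time $t+1$ or to the exit. It also has a retention branch. A retained job either survives to $(v,t+1,s+1)$ or completes and follows the server's flow edge. Cohorts at time $T$ have a single childless branch.
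3. Each server fed by pushes has, at each time $t$, an *admission cohort* of mass $\bar\kappa$. One branch $e$ leads to $(v,t,0)$ and the other is childless. We impose the linear constraint $\bar\kappa b_e=\sum_sp_v^{t,s}$.
4. The root supplies the initial server contents, the arrivals and the masses $\bar\kappa$.

A server in a P-Queue has in-degree one, so each server or admission cohort has a unique path from the root. Entry cohorts are passive. The network therefore has perfect recall.

The content of a server cohort is the total mass of its branches. The queue content $x_q^{t,s}$ is the mass of $(q,t-s)$, or an initial datum, minus a sum of pushes. Every target is thus a metric, and its constraint is $H(1/k\theta)\le0$. Theorem 1 applies.

It remains to count. Targets with the same coefficients $\lambda a$ can share the first line of (9), because $\bar\xi$ serves them all. The random part of the push constraint at $(q,t,s)$ depends only on $t-s$. So each queue needs at most $(J+1)T$ copies of that line, and each server needs $T$.

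In a copy for queue $q$, the values $W_c$ vanish on every server that does not feed $q$, and those servers can be omitted. A copy for a server involves that server alone. Each server kept in a copy contributes $O(MT)$ cohorts, with at most two cones each, since deterministic branches are linear. Summing over the edges gives $O(J|\mathcal E|MT^2)$. Only the root constraint of each copy contains the arrivals. □

Since $|\mathcal E|=O(|\mathcal S||\mathcal Q|)$, this improves BL's size bound by a factor $T$ for bounded $J$. It also removes the out-degree restriction from their convexity result.

## 4. Modeling Flexibility of the Framework

### 4.1. Modeling State-Dependent Pushes

Pushing a *proportion* of a queue responds to its realized length and never takes more jobs than are present. It may destroy perfect recall, because earlier decisions help to fill the queue. We can restore recall by labeling each job with the decisions applied to it.

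Suppose the cohorts are states $(v,t,s)$, each with at most one branch that can keep a job at $v$. A *stay* is a maximal run $(v,t,s),(v,t+1,s+1),\dots$ along a path.

**Corollary 1.** *Suppose there are $n$ decision branches and every path has at most $D$ stays containing a decision. Then there is a network with perfect recall, larger by a factor of at most $(n+1)^D$, that reproduces every original policy with the same $H$. Theorem 1 applies to its larger class of policies.*

*Proof of Corollary 1.* Replace each active cohort $c$ by copies $(c,\sigma)$, where $\sigma$ is the set of decision branches on some path from $o$ to $c$. Copy the branches, offspring laws and coefficients, updating $\sigma$ at each decision. Leave passive cohorts unchanged.

The label determines the copied decision branches on any path to $(c,\sigma)$, so recall is perfect. If a policy ignores labels, backward induction gives $W_{(c,\sigma)}=W_c$. The last decision branch taken in a stay determines the earlier ones in that stay. Hence there are at most $(n+1)^D$ labels. □

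### 4.2. Modeling Drop-outs with Fixed Pushes

Suppose a P-Queue has random flows from queues to other queues or to the exit. It is then not simple, and it may be improper. Its queue states can be modeled as passive cohorts, from which the pushes remove amounts $\pi_c(z)$ that are affine in the plan.

**Proposition 3.** *In a network with perfect recall and such removals from passive cohorts, $H^\pi(\lambda)=H(\lambda)-\sum_c\pi_c(z)W_c$ is convex in $z$ for each $\lambda$. Under the hypotheses of Proposition 1(ii), and with integer removals, the integer implementation satisfies*

$$\mathbb E\big[e^{\lambda Y};\ \text{no removal exceeds the jobs present}\big]\le e^{H^\pi(\lambda)+R\lambda^2}.$$

*Proof of Proposition 3.* Passive values do not depend on $z$, so the added term is affine. In the proof of Proposition 1, count $-\pi_c$ as mass received by $c$ at the outset. Then $G$ starts at $H^\pi(\lambda)$. Each step is unchanged while masses remain nonnegative. Discarding the other outcomes can only lower the expectation. □

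### 4.3. Modeling Partial Observability

The polytope (4) does not involve the offspring laws. A supremum of $H(\lambda)$ or $\Phi[Y]$ over any family of initial states, arrival laws or service laws on the same graph is therefore still convex in the plan.

## 5. Limits of Hidden Convexity

Every expectation in this section is taken under a regular policy. The results therefore do not depend on the convention for fractional jobs.

### 5.1. Dynamics

**Theorem 3.** *Let $\Gamma$ be any pipeline graph without perfect recall. There are offspring laws on $\Gamma$, deterministic except for one Poisson branch, and a constant $\varepsilon>0$ with the following property. Given disjoint copies of this network under a common root, and metrics $Y_j$ with rational data, it is NP-hard to distinguish between these cases:*

*a) some policy has $\log\mathbb Ee^{Y_j}\le0$ for all $j$;*

*b) no policy has $\log\mathbb Ee^{Y_j}\le\varepsilon$ for all $j$.*

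*Proof of Theorem 3.* There are a decision cohort $d$ and a decision branch $e^*$ that lies on one path from $o$ to $d$ but not on another. Let $c$ be the parent of $e^*$, and fix a branch $e'$ of $d$. Put $N_{e^*}=P\mathbf 1$ with $P\sim\mathrm{Poisson}(1)$, and put $N_e=\mathbf 1$ elsewhere.

The two constraints $\log\mathbb Ee^{\pm Y}\le0$ imply $\mathbb E\cosh Y\le1$. They are therefore equivalent to $Y=0$ almost surely, so we may impose almost sure linear equalities.

First require equal masses on any two branches of the same cohort, leaving out $e^*$ and $e'$. At a cohort that is not almost surely empty, this forces equal proportions on those branches. At an empty cohort the proportions are irrelevant. The masses are thus determined by $x=\alpha_{e^*}$ and $y=\alpha_{e'}$.

By acyclicity, $c$ has a constant mass $m>0$, so $U_{e^*}=mx$. Summing over the paths to $d$ gives

$$X_d=\delta(x)+\gamma Z,\qquad Z\sim\mathrm{Poisson}(mx),$$

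with $\delta(x)$ deterministic. The path through $e^*$ gives $\gamma>0$, and the path avoiding it gives $\delta(0)>0$. Now require

$$U_{e'}=\delta(0)(1-U_{e^*}/m),\qquad\text{that is,}\qquad yX_d=\delta(0)(1-x).$$

If $x=0$, this forces $y=1$. If $x>0$, then $X_d$ is not constant, which forces $y=0$ and then $x=1$. Both pairs satisfy all the equalities. So $u=U_{e^*}/m$ takes exactly the values 0 and 1 on feasible policies.

Under any policy, $u$ is deterministic. Both $u$ and the constraint functions are continuous on the compact set of policies. Hence there is $\varepsilon\in(0,1/8)$ such that violations of at most $\varepsilon$ force $u$ to lie within $1/8$ of $\{0,1\}$.

Given a 3-SAT formula, take one copy of the network per variable, each with root mass 1. Assign the values $u$ and $1-u$ to the two literals of that variable. For each clause, add the deterministic metric equal to 1 minus the sum of its three literal values.

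A satisfying assignment gives case (a). Conversely, suppose all violations are at most $\varepsilon$. Every clause then has a literal of value at least $(1-\varepsilon)/3>1/8$, and that value is within $1/8$ of 1. Rounding satisfies the formula. □

### 5.2. Disutilities

**Theorem 4.** *Let $\varphi:\mathbb R\to\mathbb R$ be continuous, with $\varphi\notin\mathcal L$.*

*i. There are a proper, simple P-Queue with one server and a metric $Y$ such that no convex function of the pushes agrees with $\mathbb E\varphi(Y)$ at all integer pushes.*

*ii. Suppose also that $|\varphi(x)|\le Ce^{C|x|}$ for some $C$. Fix any level $r$ with $\inf\varphi<r<\sup\varphi$. There is $\varepsilon>0$ such that it is NP-hard to distinguish whether some plan has $\mathbb E\varphi(Y_j)\le r$ for all $j$, or no plan has $\mathbb E\varphi(Y_j)\le r+\varepsilon$ for all $j$. This holds on networks with perfect recall in which every policy is regular.*

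For strictly increasing $\varphi$ we may take $r=\varphi(0)$, as in (7). A member of $\mathcal L$ has a second derivative that is identically zero or everywhere positive. The theorem therefore covers $x^+$, $(x^+)^2$ and $x^4$, although all three are convex.

*Proof of Theorem 4.* By Lemma 3 in Appendix A, there are real numbers $x_i,\nu_i$, $i=1,\dots,n$, with

$$\sum_i\nu_i=0,\qquad\sum_{i,l}\nu_i\nu_l\,\varphi(x_i+x_l)<0. \tag{10}$$

Scale $\nu$ so that $\nu^+$ and $\nu^-$ are probability vectors.

(i) A queue holding two jobs feeds a server, whose completions flow into a second queue. Plan $j\in\{0,1,2\}$ pushes $j$ jobs at time 1 and $2-j$ jobs at time 2. Nothing is pushed from the second queue.

Hazard rates may depend on $(t,s)$, and hence on the time of the push. Choose them so that a job pushed at time 1 completes at time $2+i$ with probability $\nu_i^+$. For a job pushed at time 2, use $\nu_i^-$ instead. At time $n+2$, let $Y$ give weight $x_i$ to each job of delay $n-i$ in the second queue.

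If $F_j$ is the expected disutility of plan $j$, then $F_0+F_2-2F_1$ is the negative sum in (10). Plan 1 is the midpoint of the other two, which proves (i).

(ii) We first construct a strictly concave expected disutility. For $y\in[0,1]$, let $Z_y=\sum_ix_iP_i$, where the $P_i$ are independent Poisson variables with means $\eta(y\nu_i^++(1-y)\nu_i^-)$. Put $f(y)=\mathbb E\varphi(Z_y)$.

Differentiation in a Poisson mean takes a forward difference in the corresponding count. The growth bound justifies doing this term by term. Using $\sum_i\nu_i=0$, we get

$$f''(y)=\eta^2\sum_{i,l}\nu_i\nu_l\,\mathbb E\varphi(Z_y+x_i+x_l).$$

As $\eta\downarrow0$, the sum tends to that in (10), uniformly in $y$. Fix $\eta>0$ so small that $f''<0$ on $[0,1]$.

Next we symmetrize, in the spirit of Debreu and Koopmans (1982). The function $g(y)=f(y)+f(1-y)$ is strictly concave and symmetric about $1/2$. We can therefore choose $\gamma$ with

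$$g(0)=g(1)<\gamma<\min_{y\in[1/4,3/4]}g(y).$$

Choose $x_-,x_+$ with $\varphi(x_-)<r<\varphi(x_+)$. For small $\rho>0$, there are $\rho_-,\rho_+>0$ such that

$$2\rho+\rho_-+\rho_+=1,\qquad\rho_-\varphi(x_-)+\rho_+\varphi(x_+)=r-\rho\gamma .$$

Now route one job at random to one of four cohorts. With probabilities $\rho_\pm$ it reaches terminal cohorts with coefficients $x_\pm$. With probability $\rho$ each, it reaches one of two decision cohorts. Each decision cohort has two branches. They send independent Poisson offspring, with mean vectors $\eta\nu^+$ and $\eta\nu^-$ respectively, to terminal cohorts with coefficients $x_i$.

Impose the linear constraint that the first branches of the two decision cohorts have weights $y$ and $1-y$. The resulting metric satisfies

$$\mathbb E\varphi(Y)=r+\rho\,(g(y)-\gamma).$$

For some $\varepsilon>0$, this is below $r$ at $y\in\{0,1\}$ and above $r+\varepsilon$ on $[1/4,3/4]$. By dominated convergence, the expectation is jointly continuous in $y$ and the data of the construction. We may therefore make those data rational while keeping both strict inequalities.

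No decision precedes another, so recall is perfect. The routing branch has mass 1 and the other random branches are Poisson, so every policy is regular.

Given a 3-SAT formula, use one copy per variable, with literal values $y$ and $1-y$. Impose the linear constraint that the literal values in each clause sum to at least 1. A satisfying assignment gives a feasible plan. Conversely, under tolerance $\varepsilon$ no literal value lies in $[1/4,3/4]$. Each clause has a literal of value at least $1/3$, and hence above $3/4$. Rounding satisfies the formula. □

## 6. Discussions

The two conditions of Theorem 1 play separate roles. Perfect recall gives all active children of a branch the same weight, so that one perspective can absorb them together. Membership in $\mathcal L$ ensures that mixing two kinds of independent jobs is no worse than the average of using either kind alone. Convexity of $\varphi$ does not ensure this, because a decision changes the number of random trials.

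**Scope of the Results.** We optimize over preset proportions and pushes, and we do not claim optimality among all feedback policies. As in BL, a fixed push is protected against an empty queue only through its risk constraint. Corollary 1 gives polynomial size for fixed $D$ only. Proposition 3 gives a bound at a fixed risk level, without exactness or monotonicity in $k$. The converses are worst-case statements, so special transition laws may still be tractable outside our conditions.

## 7. Conclusions

For preset proportional policies, perfect recall answers (Q1) and the class $\mathcal L$ answers (Q2). Together they make the control problem convex at each risk level, and Theorems 3 and 4 show that neither can be weakened in general. For the original P-Queue model, the same argument gives an exact convex formulation whose size bound is a factor $T$ smaller. Its computational performance on hospital data remains to be tested.

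## A. Lemma Used in Theorem 4

The following lemma belongs to the classical theory of conditionally positive definite functions (Berg et al. 1984). For completeness we derive it from the Bernstein–Widder theorem (Widder 1941, Chapter VI). That theorem states that if $f:\mathbb R\to\mathbb R$ is continuous and every finite matrix $(f(x_i+x_l))_{i,l}$ is positive semidefinite, then $f(x)=\int e^{\lambda x}\mu(d\lambda)$ on $\mathbb R$ for some measure $\mu\ge0$.

**Lemma 3.** *Let $\varphi$ be continuous. If $\sum_{i,l}\nu_i\nu_l\varphi(x_i+x_l)\ge0$ for all finite real families with $\sum_i\nu_i=0$, then $\varphi\in\mathcal L$.*

*Proof of Lemma 3.* For $0<h\le1$, put

$$\varphi_h(x)=h^{-2}\int_{-h}^h(h-|u|)\,\varphi(x+u)\,du .$$

Then $\varphi_h\to\varphi$ locally uniformly as $h\downarrow0$, and

$$\varphi_h''(x)=h^{-2}\big[\varphi(x+h)-2\varphi(x)+\varphi(x-h)\big].$$

For arbitrary real $\nu_i$, apply the hypothesis to the points $x_i\pm h/2$ with coefficients $\pm\nu_i$. This gives $\sum_{i,l}\nu_i\nu_l\varphi_h''(x_i+x_l)\ge0$. By the Bernstein–Widder theorem, $\varphi_h$ has the form (5) with some measure $\mu_h\ge0$. In particular,

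$$\varphi_h(x)+\varphi_h(-x)-2\varphi_h(0)=\int\frac{2\cosh\lambda x-2}{\lambda^2}\,\mu_h(d\lambda).$$

For fixed $x$, the left side is bounded in $h$. For $x=K+1$ with $K\ge0$, the integrand is at least a positive constant times $e^{K|\lambda|}$. Hence $\sup_h\int e^{K|\lambda|}d\mu_h<\infty$ for every $K$.

By Prokhorov's theorem, $\mu_h$ converges weakly to some $\mu\ge0$ along a sequence $h\downarrow0$. The moment bounds pass to $\mu$. They also give convergence of the integrals of all continuous functions of at most exponential growth, including the integrand of (5). Taking $x=1$ in (5) shows that $\varphi_h'(0)$ converges along the same sequence. Passing to the limit gives (5) for $\varphi$. □
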